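# Only Ancestry Survives Equilibration: The Closure of the Equilibrium Laws of Noisy Difference-Based Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to arbitrarily small error in total variation, what the graph of a dynamic causal model implies about its equilibria under all manipulations. The models are differential equations driven by independent white noises. Mechanisms may depend on the derivatives of their parents, and only the values of the variables at one instant are recorded. For every directed graph, with or without feedback, the equilibrium laws have the same closure as those of a static model in which each variable sees the noise and the manipulation status of its ancestors. Smooth second-order systems that are stable under every manipulation already attain this closure. We deduce a necessary and sufficient graphical criterion for a set of equilibrium experiments to predict another experiment in a way that tolerates small errors. We also classify the graphs that unmanipulated equilibria can distinguish. We place no uniform bound on forces or relaxation times, and we do not characterize the subclass of first-order models.

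## 1 INTRODUCTION AND MOTIVATION

Causal models are often fitted to systems that have settled, and then used to predict where they will settle after a manipulation. Iwasaki and Simon [1994] showed that causal structure can change when a system equilibrates. Dash [2005] showed that the resulting predictions can be wrong, a failure of what he called *Equilibration-Manipulation Commutability* (EMC).

Voortman, Dash and Druzdzel [2010] responded by learning the dynamics. Their *Difference-Based Causal Models* (DBCMs) treat derivatives as latent variables. Their algorithm detects self-regulation and feedback, which give partial criteria for trusting an equilibrium model. This leaves a general question: *once the dynamic graph is known, what follows about equilibrium observations and experiments?*

We answer it for systems in which noise keeps acting, so that an equilibrium is a stationary distribution. One restriction is evident. A variable can be influenced only through directed paths that the manipulation leaves intact. Theorem 1 shows that, when derivatives are latent, this accounts for every constraint that is preserved under limits in total variation. That includes independences, inequalities, and relations between different experiments.

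Theorem 2 derives the corresponding calculus of manipulations. An experiment can be predicted stably exactly when each connected piece of the relevant subsystem has already been run in isolation. In particular, the only effects that can be predicted stably from the unmanipulated equilibrium are those that the graph forces to be absent. This remains true without feedback between variables, without hidden common causes, and with every variable self-regulating. Theorem 3 gives an exact realization result for complete graphs, and Theorem 4 classifies graphs by their unmanipulated equilibria.

## 2 EQUILIBRIA OF DIFFERENCE-BASED CAUSAL MODELS

As an example, let one damped oscillator drive another:

$$\ddot x=-x-\dot x+\dot W_1,\qquad \ddot y=-y-\dot y+ax+b\dot x+\dot W_2 .$$

Stationarity of the means of $xy$, $\dot xy$, $x\dot y$ and $\dot x\dot y$ gives $E[xy]=(a+b)/4$. If $b=-a$, the two positions are independent at equilibrium, and their joint law is the same for $a$ and $-a$. Yet holding $x$ at $\xi$ moves the mean of $y$ to $a\xi$. We will see how far this discrepancy can go.

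Let $G$ be a directed graph on a set $V$ of $n$ variables, with parent sets $pa(i)\subseteq V\setminus\{i\}$. We work in continuous time. The static variables of a DBCM are substituted into the equations for the highest derivatives, and are neither recorded nor manipulated.

**Definition 1** (DBCM). *A DBCM on $G$ gives each real variable $x_i$ an order $k_i\ge1$, a state $z_i=(x_i,\dot x_i,\dots,x_i^{(k_i-1)})$, and an equation*

$$dx_i^{(k_i-1)}=f_i(z_i,z_{pa(i)})\,dt+\sigma_i\,dW_i .$$

*Here $f_i$ is Lipschitz, $\sigma_i>0$, and the $W_i$ are independent Brownian motions. An* oscillator network *is a DBCM of the form*

$$dx_i=v_i\,dt,\qquad dv_i=\big(-\alpha x_i-v_i+g_i(z_i,z_{pa(i)})\big)\,dt+dW_i,$$

*where $\alpha>0$ and each $g_i$ is smooth and bounded, with bounded derivatives.*

In *experiment* $I\subseteq V$, the variables of $I$ are clamped at constants $x_I$, so their derivatives vanish. The other variables are *free*.

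**Definition 2** (equilibrium table). *A* table *is a family of conditional densities $p_I(x_{V\setminus I}\mid x_I)$, one for each $I\subsetneq V$. A DBCM is* stable *if, for every $I$ and $x_I$, the law of the free state converges in total variation to one invariant law from every starting point. Its table lists the laws of the free values $x_{V\setminus I}$ in these equilibria.*

Oscillator networks are always stable (see the Appendix). Let $\lambda$ be the standard Gaussian law, and let $\|\cdot\|\in[0,1]$ denote total variation distance. We compare tables by

$$d_I(p,q)=\int\|p_I(\cdot\mid x_I)-q_I(\cdot\mid x_I)\|\,\lambda^I(dx_I),\qquad d=\max_I d_I .$$

Thus $d_I$ is the distance between the outcomes of a randomized experiment. Any law equivalent to $\lambda$ gives the same topology.

For $i\notin I$, let $An_I(i)$ consist of $i$ and all variables with a directed path to $i$ that avoids $I$. Put $An_I(Y)=\bigcup_{y\in Y}An_I(y)$ and $\partial A=pa(A)\setminus A$. Note that $\partial An_I(Y)\subseteq I$.

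**Definition 3** (ancestral table). *A table is* ancestral *for $G$ if there are independent uniform seeds $U_j$, $j\in V$, and measurable functions $F_{i,A}$ such that $p_I(\cdot\mid x_I)$ is the joint law of*

$$X_i=F_{i,A}(U_A,x_{\partial A}),\qquad A=An_I(i),\quad i\notin I .$$

The functions $F_{i,A}$ for different sets $A$ need not be related. A variable may change its behavior arbitrarily when a distant ancestor is clamped.

### 2.1 COMPARISON WITH OTHER REPRESENTATIONS

When the noise is frozen and trajectories converge to points, equilibria satisfy algebraic equations. They can then be described by structural or constraint models [Mooij et al., 2013, Bongers et al., 2018, Blom et al., 2019]. The known EMC criteria rest on setting derivatives to zero, so our results do not contradict them.

With persistent noise, Markov properties and a do-calculus hold for whole paths [Boeken and Mooij, 2026]. Simultaneous values need not inherit them [Aalen et al., 2016]. Stationary laws of first-order diffusions have been studied as causal models by Lauritzen and Richardson [2002], Varando and Hansen [2020] and Lorch et al. [2024].

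Two results on first-order diffusions are closest to ours. Boege et al. [2025] characterize the conditional independences that the graph forces on the stationary law. We characterize all closed constraints, jointly over all experiments, when derivatives may be latent. Schwank and Drton [2026] recover the drift from the stationary law for a known acyclic graph, under regularity conditions. Theorem 2 describes what is left of such inference when velocities go unrecorded.

For $I=\emptyset$, Definition 3 is a familiar model of independent latent sources [Steudel and Ay, 2015, Fritz, 2016]. Our contribution is to show that smooth local dynamics fill out this model and its extension to manipulations.

## 3 WHICH EQUILIBRIA ARE POSSIBLE

**Theorem 1** (possible equilibria). *For every directed graph $G$, the following sets have the same closure under $d$:*

1. *the tables of stable DBCMs on $G$, of arbitrary orders;*
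2. *the tables of oscillator networks on $G$;*
3. *the ancestral tables for $G$.*

The choice of topology matters. Under weak convergence, even a static Bayesian network can pass messages unnoticed in the low-order digits of its variables. Total variation excludes this, because conditional independence survives its limits.

### 3.1 THE CONSTRUCTION

The difficulty is to build one system that handles every experiment. Each variable has only a position and a velocity, sees only its parents, and is constantly disturbed by noise. With feedback, the direction in which information must travel also depends on the experiment.

**Construction 1** (sketch).
**Input:** *an ancestral table and a tolerance.*
**Output:** *an oscillator network on $G$ whose table is within that tolerance.*

1. *Discretize seeds and clamp values. Let the variables relay them along the edges for $n$ rounds.*
2. *Store each variable's messages as the digits of one integer, which moves up or down by one. Choose the rates so that fast digits do not bias slow ones (Lemma 2).*
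3. *Represent that integer by a band of speeds on a circle. Shape the motion within each band to give the desired law of the position. Reserve speed zero to indicate a clamp (Lemma 3).*
4. *Fold the circle into an interval, and replace its ends by stiff springs (Lemma 4).*

### 3.2 PREDICTING THE EFFECTS OF MANIPULATIONS

Say that experiment $J$ *isolates* a set $A$ if $A\cap J=\emptyset$ and $\partial A\subseteq J$. Suppose that we know the equilibria of a collection $\mathcal J$ of experiments, and want the law of a nonempty set $Y\subseteq V\setminus I$ in experiment $I$.

**Theorem 2** (complete calculus). *Let $A_1,\dots,A_m$ be the connected components, ignoring directions, of the subgraph induced on $An_I(Y)$.*

1. *If each $A_l$ is isolated by some $J_l\in\mathcal J$, then every stable DBCM on $G$ satisfies*
$$p_I(x_Y\mid x_I)=\prod_{l=1}^m p_{J_l}(x_{Y\cap A_l}\mid x_{\partial A_l}).$$
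*The $l$-th factor does not depend on the other values clamped in $J_l$.*
2. *Otherwise, for every $\varepsilon>0$, there are two oscillator networks on $G$ with $d_J<\varepsilon$ for all $J\in\mathcal J$, whose $Y$-marginals in experiment $I$ are at $d_I$-distance greater than $1-\varepsilon$.*
3. *Suppose $Y=\{y\}$ and no $J\in\mathcal J$ isolates $A=An_I(y)$. Take any stable DBCM on $G$, any conditional density $q(x_y\mid x_{\partial A})$ and any $\varepsilon>0$. Some oscillator network on $G$ is within $\varepsilon$ of that DBCM on every $J\in\mathcal J$, while its law of $x_y$ in experiment $I$ is within $\varepsilon$ of $q$.*

In the first case, errors in the data are amplified by at most a factor $m$. In the second, for any number of independent samples from the randomized experiments, every estimator has worst-case expected error at least $1/2$. This follows by comparing the two networks as $\varepsilon\to0$. The third part shows that, for a single outcome, the ambiguity is present at every model.

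For $\mathcal J=\{\emptyset\}$, the criterion holds exactly when $I$ contains no ancestor of $Y$. So no weaker condition on the graph guarantees stable prediction from the unmanipulated equilibrium.

As another example, take one effect with $n-1$ causes and no other edges. A causal Bayesian network with a positive density predicts every manipulation from observation alone. Here, predicting the effect under all clamps of its causes requires all $2^{n-1}$ experiments.

## 4 RESULTS FOR PARTICULAR SETTINGS

### 4.1 MUTUALLY COUPLED OSCILLATORS

Suppose that every edge is reciprocated, as in a network of masses. Then $An_I(i)$ is the component of $i$ in $G-I$, and all members of a component see the same seeds. The ancestral tables are therefore exactly

$$p_I=\prod_{A\text{ a component of }G-I}Q_A(x_A\mid x_{\partial A}),$$

with one arbitrary conditional density $Q_A$ for each connected set $A$.

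For complete graphs we can dispense with approximation. Let $\varphi$ be the $N(0,1/2)$ density.

**Theorem 3** (exact realization). *Let $G$ contain every directed edge. Suppose each $p_I$ is smooth and positive on $\mathbb R^V$, and equals $\prod_{j\notin I}\varphi(x_j)$ outside a compact set. Then $p$ is exactly the table of an oscillator network on $G$.*

Within this class, exact knowledge of all other experiments places no restriction on the remaining one.

### 4.2 OBSERVATION WITHOUT MANIPULATION

Let $\mathcal O(G)$ be the total variation closure of the densities $p_\emptyset$ of stable DBCMs on $G$. Every variable counts as its own ancestor.

**Theorem 4** (observational equivalence). *$\mathcal O(G)\subseteq\mathcal O(G')$ if and only if every set of variables with a common ancestor in $G$ has one in $G'$.*

Every graph is thus equivalent to an acyclic one. Choose one variable from each strongly connected component that has no incoming edges, and join it directly to its other descendants. Consequently, no closed constraint on $p_\emptyset$ can certify feedback between variables. If one variable is an ancestor of all others, as in a chain or a ring, then $\mathcal O(G)$ contains every density on $\mathbb R^n$.

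## 5 DISCUSSION

Voortman et al. argued that latent derivatives must be recovered in order to reason causally about dynamic systems. Our results make that argument precise at equilibrium. Without the derivatives, even the correct graph supports stable prediction only by reusing subsystems that have already been run in isolation.

The results have three limitations. First, on sparse graphs we describe a closure. Exact identities that are destroyed by arbitrarily small errors may still exist. Second, Construction 1 uses large forces and long relaxation times, and bounds on either could restore useful inequalities. Third, it uses second-order variables that respond to their parents' velocities. For first-order models, or couplings through positions alone, the ancestral constraints remain necessary, but we have not determined the closure.

## APPENDIX: PROOFS

### A.1 PRELIMINARIES

Let $\mathbb T=\mathbb R/2\Lambda\mathbb Z$, with densities taken relative to its uniform probability measure. *Folding* maps $\mathbb T$ to $[0,\Lambda]$ by identifying $x$ with $-x$.

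A *periodic network* has states $z_i=(x_i,v_i)\in\mathbb T\times\mathbb R$, unit noise, and forces $f_i=-v_i+g_i(z_i,z_{pa(i)})$. Here $g_i$ is smooth and bounded with bounded derivatives, odd in $z_i$, and even in each parent state. Real clamp values are read modulo $2\Lambda$.

For oscillator and periodic networks, the generator of a clamped system is

$$L=\sum_{i\notin I}\big(v_i\partial_{x_i}+f_i\partial_{v_i}+\tfrac12\partial_{v_i}^2\big).$$

We use three standard facts.

**(F1)** *These networks are stable, and their equilibria have densities and finite moments.* The drift is a bounded perturbation of a linear drift that is stable in the noncompact coordinates. So moments stay bounded and an invariant law exists. By Girsanov's theorem, all transition laws are equivalent to Lebesgue measure. Doob's theorem then gives uniqueness and convergence in total variation from every point [Kulik and Scheutzow, 2015].

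**(F2)** *A probability measure $\mu$ with $\int L\phi\,d\mu=0$ for all $\phi\in C_c^\infty$ is invariant.* This is Echeverría's theorem [Ethier and Kurtz, 1986, Theorem 4.9.17].

**(F3)** *For fixed smooth forces on an open set, an $L^1$-bounded family of solutions of $L^*\rho=0$ is precompact in $C^\infty_{\rm loc}$.* The fields $\partial_{v_i}$ and their brackets with the drift span all directions, so solutions are smooth [Hörmander, 1967]. By the closed graph theorem, the inclusion of the space of $L^1_{\rm loc}$ solutions into $C^\infty$ is continuous. Bounded subsets of $C^\infty$ are precompact.

By dominated convergence, convergence in total variation for each $I$ and $x_I$ implies convergence under $d$. We use this throughout.

**Lemma 1** (prescribing a density). *Let $\nu(x,v)>0$ be smooth, with $\partial_x\nu$ rapidly decreasing in $v$ and $\int v\,\partial_x\nu\,dv=0$. Put*

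$$F[\nu]=\frac1\nu\Big(\frac12\partial_v\nu-\int_{-\infty}^v u\,\partial_x\nu(x,u)\,du\Big).$$

*Then $-v\partial_x\nu-\partial_v(F[\nu]\nu)+\frac12\partial_v^2\nu=0$. If $\nu$ is even in $(x,v)$, then $F[\nu]$ is odd.*

*Proof.* Differentiate $F[\nu]\nu$ in $v$. For the symmetry, substitute $u\mapsto-u$ and use the vanishing of the full integral. ∎

### A.2 FROM ANCESTRAL TABLES TO REGISTERS

A *register network* gives each variable $i$:

- a register with values in $R_i=\{1,\dots,N_i\}$;
- constants $\kappa_{i,r}>0$ for $1\le r<N_i$;
- smooth, positive, even densities $e_{i,r}$ on $\mathbb T$;
- weights $m_i(r\mid\ell)>0$.

The argument $\ell$ lists a *label* for each parent: its register value if it is free, and its position in $\mathbb T$ if it is clamped. The weights are smooth and even in each such position.

In an experiment, the register of a free variable $i$ jumps from $r$ to $r+1$ at rate $\kappa_{i,r}/m_i(r\mid\ell)$, and to $r-1$ at rate $\kappa_{i,r-1}/m_i(r\mid\ell)$, whenever these values exist. The joint chain is irreducible. To obtain the network's table, draw the registers from its stationary law, draw positions independently from the $e_{i,r_i}$, and fold.

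**Lemma 2.** *Every ancestral table is a limit of tables of register networks, allowing a translation of the origin.*

*Proof.* **Discretization.** Take a long interval carrying almost all of $\lambda$, and move the origin so that it is $[0,\Lambda]$. Divide it into short cells. For each cell $c$, choose a smooth, positive, even density $e_c$ on $\mathbb T$ whose fold is close to uniform on $c$.

Replace each $X_i$ by an independent folded draw from $e_c$, where $c$ is the cell nearest $X_i$. Cell averages of a density converge in $L^1$, so the change in the table can be made arbitrarily small.

The cell of $F_{i,A}$ is a measurable function with finitely many values. After a change on a set of arbitrarily small probability, it depends on each seed and clamp value only through a finite partition into intervals. Let the *message* of $j$ record whether $j$ is free or clamped, together with the interval containing its seed or clamp value, respectively. The cell of $i$ is now a function of its *view*, the list of messages of $A\cup\partial A$ for $A=An_I(i)$. The view determines $A$, so one function serves all experiments.

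**Relaying.** Give each free $i$ digits $r_{i,0},\dots,r_{i,n}$. Digit $0$ is its own message. Digit $t$ is the list obtained by merging its own digit $t-1$, the digits $t-1$ of its free parents, and the messages of its clamped parents. Lists have at most one entry per variable, and conflicts are resolved by any fixed rule. By induction on path length, digit $n$ is the view of $i$.

Number all digits $a=1,2,\dots$ in order of rounds. Replace the rule for digit $a$ by a strictly positive conditional probability $q_a(r_a\mid r_{<a})$ with the same inputs. Make it smooth, even and periodic in the clamp values. Outside a set of clamp values of small measure, this changes the outcome with arbitrarily small probability. The joint law of the free digits is now $\prod_a q_a$.

**Rates.** Order the values of $r_i=(r_{i,0},\dots,r_{i,n})$ lexicographically, with digit $0$ most significant. Let $e_{i,r_i}=e_c$ for the cell $c$ selected by the last digit, choosing any cell if that digit is not a valid view. Let

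$$m_i=\prod_{a\text{ a digit of }i}q_a .$$

A step between consecutive values has *type* $a$ if $a$ is the most significant digit that it changes. Give it the constant $\kappa=\tau^a$. This is a separation of time scales in the sense of Simon and Ando [1961]. None of these choices depends on the experiment.

Fix an experiment and its clamp values, and consider only free digits. Let $\pi$ be a limit point of the stationary laws as $\tau\to\infty$. We prove by downward induction that

$$\pi(r)=\pi(r_{\le a})\prod_{b>a}q_b(r_b\mid r_{<b}).\tag{1}$$

This is trivial for the last digit. Assume it for $a$, a digit of variable $i$, and balance the stationary flows across the boundary of $\{r_{<a}=s,\ r_a\le k\}$. Steps of type greater than $a$ do not cross this boundary. Steps of smaller type have rate $O(\tau^{a-1})$. After division by $\tau^a$, only type $a$ remains in the limit.

The outward flow is then the sum of $\pi(r)/m_i$ over states with $r_{\le a}=(s,k)$ and all later digits of $i$ maximal. Substitute (1). The factors for the later digits of $i$ cancel against $m_i$. The factors for the other later digits sum to one, when summed in reverse order. The flow is therefore

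$$\frac{\pi(s,k)}{c(s)\,q_a(k\mid s)},$$

where $c(s)$ is the product of the factors for the earlier digits of $i$. The inward flow starts from states with the later digits of $i$ minimal, and equals the same expression at $k+1$.

Hence $\pi(s,k)=\pi(s)q_a(k\mid s)$, which completes the induction. Thus $\pi=\prod_aq_a$. ∎

### A.3 FROM REGISTERS TO VELOCITIES

**Lemma 3.** *The table of a register network is a limit of folded tables of periodic networks on the same graph.*

*Proof.* **Construction.** We drop the index $i$ where possible. Let $\beta$ be a smooth, even probability density supported in $[-1,1]$, and put

$$\eta_r(x,v)=e_r(x)\,\beta\big(|v|-c_r/e_r(x)\big).$$

Choose the constants $c_r$ large and increasing fast enough that there are $0<\gamma_0<\dots<\gamma_N$ with the following property. The speeds in the support of $\eta_r$ lie in a compact interval $S_r$ inside the *band* $B_r=(\gamma_{r-1},\gamma_r)$. Then

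$$\int_0^\infty\eta_r\,dv=e_r(x),\qquad\int_0^\infty v\,\eta_r\,dv=c_r.\tag{2}$$

Call the components of $(0,\infty)\setminus\bigcup_rS_r$ *gaps*. Each gap contains one $\gamma_r$ and meets a band.

Choose a smooth $w\ge0$ that is positive exactly on the bands and equals $(v-\gamma_r)^2$ near $\gamma_r$ for $0<r<N$. Choose a smooth $\omega>0$ that equals $\kappa_r^2$ near these points, and equals $e^{-v^2}$ near $0$ and for large $v$. Let $\zeta^\epsilon$ be a smooth cutoff equal to $1$ within $\sqrt\epsilon$ of $\{w=0\}$ and to $0$ beyond distance $2\sqrt\epsilon$. Set

$$w^\epsilon=w+\epsilon^2\omega\zeta^\epsilon>0 .$$

To read a parent's label from its state, use a smooth partition of unity in $|v_j|$ that is constant for large speeds. Near $v_j=0$, it gives full weight to the label "clamped at $x_j$". On the points of band $r$ farther than $2\sqrt\epsilon$ from its ends, it gives full weight to label $r$. Averaging $m(r\mid\ell)$ with the product of these weights defines $m^\epsilon(r\mid z_{pa})$.

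Let $M_r=\int_{B_r}w$, and take $K$ so large that $Km>M_r$ for all variables, values and labels. Define

$$\nu^\epsilon=w^\epsilon(|v|)+\sum_r\big(Km^\epsilon(r\mid z_{pa})-M_r\big)\eta_r(x,v),\qquad f=F[\nu^\epsilon].$$

By (2), the integral in $F$ vanishes when $|v|$ lies in a gap. There $f=\frac12\partial_v\log w^\epsilon(|v|)$, which equals $-v$ for large $|v|$. With the symmetry from Lemma 1, this shows that we have a periodic network.

Fix an experiment and its clamp values, and let $\rho^\epsilon$ be the stationary density. We let $\epsilon\to0$.

**Step 1: no mass is lost.** For a gap $P$ and $\theta\in C_c^\infty(P)$, put $H_\theta(v)=\int_0^{|v|}\theta/w^\epsilon$. Then

$$LH_\theta=\frac{\theta'(|v|)}{2w^\epsilon(|v|)}.\tag{3}$$

This has stationary mean zero for every $\theta$. So the marginal density of $|v_i|$ on $P$ is a constant multiple of $w^\epsilon$, and the constant is at most $1/\int_Pw$.

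Call a product of sets $\mathbb T\times(\pm B_{r_i})$, over the free variables, a *chamber*. Since $w^\epsilon\to w$ in $L^1$, the laws $\rho^\epsilon$ are tight on the union of the open chambers. On each compact subset of a chamber, the forces do not depend on $\epsilon$ once it is small. By (F3), every sequence $\epsilon\to0$ has a subsequence along which $\rho^\epsilon$ converges, locally smoothly and in $L^1$, to a probability density $\rho$.

**Step 2: the law within a chamber.** On a chamber, all labels are constant. The limiting operator $L$ is therefore a sum of uncoupled operators, and $L^*\rho=0$. By Lemma 1, also $L^*\nu=0$, where

$$\nu=\prod_{i\notin I}\nu_i,\qquad \nu_i=w_i+(Km_i-M_{i,r_i})\eta_{i,r_i}.$$

The factor $\nu_i$ has mass $Km_i$. We claim that $u=\rho/\nu$ is constant.

The operator $L^\dagger h=\nu^{-1}L^*(\nu h)$ has the form $\frac12\Delta_v-v\cdot\nabla_x+b\cdot\nabla_v$. Since $L^\dagger u=0$, we have $L^\dagger e^{-u}=\frac12e^{-u}|\nabla_vu|^2$. Let $\chi=\prod_i\chi_i(v_i)$ be a standard cutoff at distance $\delta$ from the ends of the bands. At distance $O(\delta)$ from an end, $w=O(\delta^2)$ and $w'=O(\delta)$. As $u\ge0$,

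$$\frac12\int\chi e^{-u}|\nabla_vu|^2\nu=\int e^{-u}(L\chi)\,\nu\le C\sum_i\int|(w_i\chi_i')'|\,dv_i=O(\delta).$$

Letting $\delta\to0$ gives $\nabla_vu=0$. Then $v\cdot\nabla_xu=0$ for all $v$ in an open set, so $u$ is constant.

**Step 3: the masses of the chambers.** Let $\bar\pi(r)$ be the $\rho$-mass of the chambers with band indices $r$. We identify it by a test function argument of a kind used in metastability [cf. Evans and Tabrizian, 2016].

For $0<s<N$, take $\theta\ge0$ supported in the gap around $\gamma_s$ and equal to $1$ near $\gamma_s$. With $c_0=\int_{\mathbb R}dt/(1+t^2)$,

$$Z=\int\theta/w^\epsilon\sim\frac{c_0}{\epsilon\kappa_s}.$$

The function $H=H_\theta/Z$ takes values in $[0,1]$, and tends to $\mathbf 1\{|v|>\gamma_s\}$ on the bands. By (3), uniformly,

$$\frac{2Kc_0}{\epsilon}\,LH\longrightarrow K\kappa_s\,\theta'/w .$$

Under $\nu_i/(Km_i)$, this limit has mean $\kappa_s/m_i$ in band $s$, mean $-\kappa_s/m_i$ in band $s+1$, and mean zero in other bands. These are the values of the register generator $Q$ on $\mathbf 1\{r_i>s\}$.

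Now apply stationarity to a product of such functions over any set $S$ of free variables. The noises are independent, so there are no cross terms. Steps 1 and 2 give

$$\sum_r\bar\pi(r)\,Q\Big(\prod_{i\in S}\mathbf 1\{r_i>s_i\}\Big)(r)=0 .$$

These products span all functions of the registers. Hence $\bar\pi$ is the stationary law of the register chain.

Within a chamber, the positions are independent, and by (2) the law of $x_i$ is within $M_{i,r_i}/(Km_i)$ of $e_{i,r_i}$. Taking $K$ large and then $\epsilon$ small proves the lemma. ∎

### A.4 FROM THE CIRCLE TO THE LINE

**Lemma 4.** *The folded table of a periodic network is a limit of tables of oscillator networks on the same graph.*

*Proof.* Let $\Phi\ge0$ be smooth and convex, zero exactly on $[0,\Lambda]$, with $\Phi''=1$ outside a compact set. Regard $g_i$ as periodic in real positions, and use the forces

$$-v_i+g_i-\alpha\Phi'(x_i).$$

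This is an oscillator network. Fix an experiment and its clamp values. Let $\mu_\alpha$ be its equilibrium, and let $L$ and $\mu$ be the generator and equilibrium of the periodic network. We let $\alpha\to\infty$.

**Bounds.** Stationarity of $v_i^2/2+\alpha\Phi(x_i)$ gives $Ev_i^2=E[v_ig_i]+\frac12$. So $Ev_i^2\le C$, uniformly in $\alpha$. For a smooth nondecreasing $a$ that is constant near $\pm\infty$, stationarity of $a(x_i)v_i$ gives

$$E[a'(x_i)v_i^2]+E[a(x_i)(g_i-v_i)]=E[a(x_i)\,\alpha\Phi'(x_i)].\tag{4}$$

Taking $a=-1$ to the left of the interval and $a=1$ to its right yields $E|\alpha\Phi'(x_i)|\le C$. Thus the distance of $x_i$ from $[0,\Lambda]$ tends to zero in probability. By convexity, $\alpha\Phi$ is at most that distance times $|\alpha\Phi'|$, so $\alpha\Phi(x_i)\to0$ in probability too.

The $\mu_\alpha$ are therefore tight. Let $\mu_\infty$ be a weak limit point. In (4), take $|a|\le\delta$ with $a'(0)=a'(\Lambda)=1$. Then $E[a'v_i^2]\le C\delta$, and consequently

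$$\mu_\infty\big(x_i\in\{0,\Lambda\},\ v_i\ne0\big)=0.\tag{5}$$

**The limiting equation.** Let $\phi=\prod_i\phi_i(z_i)$, with each $\phi_i\in C_c^\infty(\mathbb T\times\mathbb R)$ even. Choose smooth maps $h_k:[0,\Lambda]\to[0,\Lambda]$ that equal $0$ near $0$ and $\Lambda$ near $\Lambda$. Arrange that $h_k$ tends to the identity and $h_k'\to1$ boundedly on $(0,\Lambda)$. Put $\phi_i^k(x,v)=\phi_i(h_k(x),v)$ and $\phi^k=\prod_i\phi_i^k$.

Near each endpoint, $\phi_i^k$ is an even function of $v$ alone. It therefore equals $\psi(v^2)$ for a smooth, compactly supported $\psi$. Extend it beyond that endpoint as $\psi(v^2+2\alpha\Phi(x))$, which is annihilated by $v\partial_x-\alpha\Phi'\partial_v$.

Apply the oscillator generator to the product of these extensions. The result is a fixed bounded continuous function of the state and the numbers $\alpha\Phi(x_i)$. On the closed box, where these numbers vanish, it equals $L\phi^k$. Hence $\int L\phi^k\,d\mu_\infty=0$. By (5) and dominated convergence, $\int L\phi\,d\mu_\infty=0$.

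Average $\mu_\infty$ over the reflections $z_i\mapsto-z_i$ of the periodic state space. These commute with $L$. The averaged measure therefore annihilates $L\phi$ for all product test functions, and by density for all test functions. By (F1) and (F2), it equals $\mu$. So $\mu_\infty$ is the normalized restriction of $\mu$ to positions in $(0,\Lambda)$, and its position law is the fold of that of $\mu$.

**Total variation.** On the open box, the densities of all $\mu_\alpha$ solve the same equation $L^*\rho=0$. By (F3), they converge there locally uniformly. The limit has mass one, so the convergence holds in total variation. ∎

### A.5 PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Lemmas 2–4 show that every ancestral table is a limit of tables of oscillator networks. Translating the origin preserves that class. By (F1), oscillator networks are stable DBCMs.

Conversely, start the free variables of a stable DBCM at zero. In experiment $I$, the equations for $A=An_I(i)$ form a closed system. So $x_i(t)$ is a measurable function of $(W_j)_{j\in A}$ and $x_{\partial A}$, and this function depends on $I$ only through $A$. Each $W_j$ can be generated from a uniform seed. The law at time $t>0$ has a density by Girsanov's theorem. These laws thus form an ancestral table, which converges to the equilibrium table as $t\to\infty$. ∎

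**Proof of Theorem 2.** *Part 1.* Both $I$ and $J_l$ isolate $A_l$. In both experiments, $A_l$ obeys the same closed equations, with parameters $x_{\partial A_l}$. In experiment $I$, the components are driven by disjoint noises. Start from a fixed state and let $t\to\infty$.

*Part 2.* We use a parity construction, as do Shpitser and Pearl [2006]. Let $A$ be a component that no $J\in\mathcal J$ isolates. Put $Y'=Y\cap A$ and $C_y=An_I(y)$ for $y\in Y'$. Then $A=\bigcup_yC_y$ and $\partial A=\bigcup_y\partial C_y$.

Every edge within $A$ lies within some $C_y$. So the graph on $Y'$ that joins $y$ and $y'$ when $C_y\cap C_{y'}\ne\emptyset$ is connected. Choose a spanning tree and a vertex $y_0$. For each tree edge $e=\{y,y'\}$, place an independent fair bit $b_e$ in the seed of a member of $C_y\cap C_{y'}$. For $\vartheta\in\{0,1\}$, define

$$D_y=\vartheta\,\mathbf 1\{y=y_0\}+\sum_{e\ni y}b_e\pmod 2 .$$

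The vector $D$ is uniform on the vectors of parity $\vartheta$. Every proper subvector therefore consists of independent fair bits.

Let each seed $U_i$ also contain an independent uniform $U_i'$. Set $F_{y,C_y}=(D_y+U_y')/2$ for $y\in Y'$, and set every other $F_{i,C}=U_i'$. This defines two ancestral tables.

An experiment uses all the functions $F_{y,C_y}$ only if it isolates $A$. In every $J\in\mathcal J$, both tables therefore give independent uniform values. In experiment $I$, their $Y$-marginals are mutually singular. Apply Theorem 1 to both tables.

*Part 3.* Approximate the given table by an ancestral one. Add an independent component to $U_y$, and use it to replace $F_{y,A}$ by a draw from $q(\cdot\mid x_{\partial A})$. Only experiments with $An_J(y)=A$ change, and these isolate $A$. Apply Theorem 1 again. ∎

**Proof of Theorem 3.** We construct one density on phase space for which clamping amounts to conditioning. Lauritzen and Richardson [2002] use this principle for first-order dynamics. Here we also condition on $v_I=0$.

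For $B=V\setminus I$, write $p_I=h_B(x)\prod_{j\in B}\varphi(x_j)$, and let $h_\emptyset=1$. Take an even $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi(0)=1$, and put $t=\int\chi\varphi$. Define

$$c_B=\sum_{C\subseteq B}(-t)^{|B\setminus C|}h_C,\qquad R(x,v)=\sum_{C\subseteq V}c_C(x)\prod_{j\in C}\frac{1-\chi(v_j)}{1-t}\prod_{j\notin C}\chi(v_j).$$

For small $t$, all $c_B$ are bounded below by a positive constant, and hence so is $R$. For $x$ outside a compact set, $R=1$. Setting $v_I=0$ and integrating against $\prod_{j\in B}\varphi(v_j)$ gives

$$\sum_{C\subseteq B}t^{|B\setminus C|}c_C=h_B.\tag{6}$$

Let $\nu=R\prod_j\varphi(x_j)\varphi(v_j)$, which is even in each $v_j$. Let $f_j=F[\nu]$, computed in $(x_j,v_j)$ with the other coordinates fixed. Explicitly,

$$f_j=-v_j-x_j\frac{T_jR}{R}+\frac{\partial_{v_j}R+T_j\partial_{x_j}R}{2R},\qquad T_jh=\frac2{\varphi(v_j)}\int_{v_j}^\infty u\,\varphi(u)\,h\big|_{v_j=u}\,du .$$

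If $h$ is even in $v_j$ and constant for large $|v_j|$, then $T_jh=h$ for large $|v_j|$. Also $T_j1=1$. So $f_j+x_j+v_j$ is bounded with bounded derivatives, and we have an oscillator network.

By Lemma 1, the adjoint generator of each free variable annihilates the restriction of $\nu$ to the clamped values $(x_I,v_I=0)$. By (F2), the normalized restriction is the equilibrium. By (6), its position marginal is $p_I$. ∎

**Proof of Theorem 4.** Consider the laws with densities that can be written as $X_i=F_i(U_{An_\emptyset(i)})$. Each extends to an ancestral table by letting all other $F_{i,A}$ return independent private uniforms. By Theorem 1, $\mathcal O(G)$ is the closure of these laws.

($\Leftarrow$) The descendants of $j$ in $G$ have a common ancestor $j'$ in $G'$. Make $U_j$ an independent component of the seed of $j'$. Every variable that used $U_j$ in $G$ can then use it in $G'$.

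($\Rightarrow$) Suppose that $S$ has a common ancestor in $G$ but not in $G'$, and let $s=|S|\ge2$. We use Finner's inequality, following Renou et al. [2019]. If events $E_1,\dots,E_s$ are determined by independent seeds, and each seed affects at most $s-1$ of them, then [Finner, 1992]

$$P\Big(\bigcap_iE_i\Big)\le\prod_iP(E_i)^{1/(s-1)} .$$

This applies to the events $\{X_i>0\}$, $i\in S$, in $G'$, and it passes to the closure $\mathcal O(G')$.

In $G$, let each $X_i$, $i\in S$, be a private uniform on $(0,1)$ multiplied by one fair sign held by the common ancestor. Let the other variables be private uniforms. The left side is then $1/2$ and the right side is $2^{-s/(s-1)}<1/2$. Hence $\mathcal O(G)\not\subseteq\mathcal O(G')$. ∎
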